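# Uniform inference for martingales under entrywise covariance convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Gaussian strong approximation for maxima, min–max statistics and order statistics of a martingale in $\mathbb R^p$. It uses only the two hypotheses of the scalar martingale central limit theorem: small increments, and a terminal quadratic variation close to a nonrandom matrix with bounded diagonal. Closeness is measured entry by entry. If the entrywise error and the increments are at most $\Delta$, the coupling error is $\Delta^{1/2}$ up to logarithmic factors, and the exponent cannot be improved. The bound involves neither a spectral norm nor the number of summands. We deduce simultaneous confidence bands for many series regressions with a local basis of nearly linear dimension, when the errors have light tails, the bias is negligible and the sample second moments stabilize. Extensions cover mixingales whose block covariance estimator converges entrywise, and non-ergodic statistics that are orthogonal to a driving Gaussian noise and whose covariance is approximately determined by a coarse sample of that noise.

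*JEL classification:* C14, C22.

*Keywords:* Martingale difference; Mixingale; Series estimation; Stochastic volatility; Strong approximation; Uniform inference.

## 1. Introduction

Uniform confidence bands and sup-t specification tests rest on the distribution of the largest of many standardized statistics. In dynamic models these statistics are, to first order, the coordinates of a martingale whose dimension grows with the sample size. In fixed dimension the limit theory asks for very little. A martingale is approximately normal if its largest increment is small and its terminal quadratic variation is close to a constant (McLeish, 1974; Hall and Heyde, 1980, Theorem 3.2). Stationarity, mixing and the timing of volatility play no role.

Li and Liao (2020) carried this theory to growing dimension and used it to justify uniform series inference. To handle stochastic volatility, they stop the martingale before its predictable covariance overshoots the target in the semidefinite order, and then supply the missing covariance. This requires convergence in the spectral norm. They left two questions for future work: whether a coupling for the largest entry holds under weaker growth conditions, and how to accommodate the random limiting covariances of high-frequency econometrics.

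The spectral norm is a real obstacle. A score formed from $p$ instruments and a scalar error has conditional covariances of rank one. When $p$ exceeds the sample size, their sum cannot approach a well-conditioned matrix, although each entry may obey an ordinary law of large numbers. For Gaussian vectors, entrywise closeness of covariances suffices to compare maxima (Chatterjee, 2005; Chernozhukov et al., 2013). For martingales there are two difficulties. First, the gap between the target and the accumulated covariance is indefinite, so no extra increment can fill it. Second, different coordinates may move at different times, as local basis functions do when a regressor trends. Cutting the sample into blocks and paying an entrywise error on each block can then cost a factor of order $p$.

Our main result (Section 2) shows that entrywise convergence at the terminal date is nevertheless enough. Let $X_t$ be martingale differences in $\mathbb R^p$, let $L=\log(ep)$, and let $\Sigma$ be a covariance matrix whose diagonal is bounded above and away from zero. If

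$$\Big\|\sum_t X_tX_t^\top-\Sigma\Big\|_{\max}=o_P(L^{-4}),\qquad \mathbb E\max_t\|X_t\|_\infty=o(L^{-9/2}),$$

then $\sum_tX_t$ is approximately $\mathcal N(0,\Sigma)$ uniformly over rectangles, and simulated sup-t critical values are asymptotically exact. This follows from a finite-sample coupling inequality that also covers min–max statistics and all order statistics. The proof gives an approximate meaning to Gaussian smoothing with a slightly indefinite covariance. Its error is exponentially small and can therefore be paid on order $p$ blocks.

We apply the result to polynomially many series regressions with a local basis. Under light tails, undersmoothing and logarithmic-rate convergence of the sample second moments, the number of series terms may be $o(n/\log^{11}n)$. The Euclidean coupling of Li and Liao (2020), which allows general bases, typically requires $o(n^{1/5})$. Section 3 treats mixingales whose block sums satisfy the two displayed conditions. It also treats non-ergodic martingales, provided that they are orthogonal to a driving Gaussian noise and their covariance is nearly a function of block sums of that noise. This permits leverage effects.

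The paper is related to several lines of work. Belloni and Oliveira (2018), Cattaneo et al. (2025) and Wu et al. (2026) obtain high-dimensional martingale approximations in which a random covariance is controlled in the semidefinite order or the spectral norm. Sharp rates in the sample size are studied by Chernozhukov et al. (2026) for independent data, by Su and Sun (2026) for martingales, and by Jirak et al. (2026) under physical dependence. We do not compete on that rate: for bounded independent data our bound is $n^{-1/4}$ up to logarithms, whereas the optimal order is $n^{-1/2}$. Our contribution is the treatment of stochastic volatility. We know of no published result that gives the approximation under the two displayed conditions alone. In the non-ergodic case, Cattaneo et al. (2025) allow a covariance known at time zero, Koike (2019) uses Malliavin differentiability, and Jacod et al. (2021) treat spot volatility.

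Several ingredients of the proof are borrowed. Smoothing a maximum and summing the absolute values of its derivatives comes from Chatterjee (2005) and Chernozhukov et al. (2013). Raz and Tal (2022) use related bounds along a random walk whose individual steps have small off-diagonal covariances. Smoothing by the remaining variance of a martingale is classical (Bolthausen, 1982), as is truncating a divergent series near its smallest term. Eldan et al. (2020) use embeddings in a Brownian filtration for high-dimensional limit theorems. Section 3.2 uses a discrete form of initial enlargement of filtrations (Jacod, 1985).

Section 2 contains the baseline theory, Section 3 the extensions, and Section 4 concluding remarks. All proofs are in the appendix.

*Notations.* Components are written $a^{(j)}$ and $A^{(j,k)}$. For vectors, $\|a\|$, $\|a\|_1$ and $\|a\|_\infty$ are the Euclidean, sum and maximum norms. For matrices, $\|A\|_{\max}$ is the largest absolute entry and $\|A\|_\infty$ is the largest absolute row sum. For a random variable, $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. For $B\subseteq\mathbb R$, let $B^\varrho=\{y:\operatorname{dist}(y,B)\le\varrho\}$. A rectangle is a product of closed, possibly unbounded, intervals. We write $\Phi_\Sigma$ for the law $\mathcal N(0,\Sigma)$ and abbreviate positive semidefinite to PSD.

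## 2. Baseline results for martingale differences

Section 2.1 gives the strong approximation. Section 2.2 turns it into feasible sup-t inference, and Section 2.3 applies it to series regressions.

### 2.1. Strong approximation under entrywise convergence

Let $X_1,\dots,X_n$ be integrable martingale differences in $\mathbb R^p$, and set

$$S=\sum_{t=1}^nX_t,\qquad \widehat\Sigma=\sum_{t=1}^nX_tX_t^\top,\qquad X^*=\max_{t\le n}\|X_t\|_\infty .$$

Let $\Sigma$ be a nonrandom PSD matrix with diagonal entries at most one, and let $Z\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ may be singular. We consider statistics built from repeated maxima and averages.

**Definition 1.** Call $a_0+\sum_ia_iy_i$ a *signed average* of finitely many variables $y_i$ if $\sum_{i\ge1}|a_i|\le1$. Let $\mathcal T(0,N)$ consist of the signed averages of the coordinates of $\mathbb R^p$. For $d\ge1$, let $\mathcal T(d,N)$ consist of the signed averages of functions that are each a maximum of at most $N$ members of $\mathcal T(d-1,N)$.

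Minima are obtained by changing signs. Thus $\|s\|_\infty$ belongs to $\mathcal T(1,2p)$, and a min–max of coordinates over index sets of size at most $N$ belongs to $\mathcal T(2,N)$. Every order statistic belongs to $\mathcal T(d,2)$ with $d=O(\log^2p)$, by the sorting network of Batcher (1968).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T\in\mathcal T(d,N)$ with $d\ge1$ and $N\ge2$, and let $\Delta,\eta\in(0,1]$. Put*

$$\ell=\log\frac{ep}{\Delta\eta},\qquad \varrho=C\Big(d^2\log N+\log\frac1\eta\Big)\sqrt{\Delta\ell},\qquad \Lambda=\mathbb E\Big(\frac{\sqrt\ell\,X^*}{\Delta}-1\Big)_+ .$$

*(a) For every Borel set $B\subseteq\mathbb R$,*

$$\mathbb P\big(T(S)\in B,\ \|\widehat\Sigma-\Sigma\|_{\max}\le\Delta\big)\le\mathbb P\big(T(Z)\in B^\varrho\big)+\eta+\Lambda. \tag{2.1}$$

*(b) Inequality (2.1) holds with $\Lambda=0$ when $S$ and $\widehat\Sigma$ are the terminal value and quadratic variation of a continuous local martingale on a compact interval, started at zero.*

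**Corollary 1.** *In either setting of Theorem 1, let $\varepsilon=\eta+\Lambda+\mathbb P(\|\widehat\Sigma-\Sigma\|_{\max}>\Delta)$.*

*(a) On an extension of the probability space there is a variable $\widetilde T$, distributed as $T(Z)$, such that $\mathbb P(|T(S)-\widetilde T|>\varrho)\le\varepsilon$.*

*(b) If $\min_j\Sigma^{(j,j)}\ge\underline\sigma^2>0$, then for an absolute constant $C'$ and every rectangle $R$,*

$$|\mathbb P(S\in R)-\Phi_\Sigma(R)|\le C'\underline\sigma^{-1}\ell^2\sqrt\Delta+\varepsilon .$$

**Comments.** (i) The term $\Lambda$ vanishes if $X^*\le\Delta/\sqrt\ell$. No sum of third moments of the vector increments appears. Such a sum can be of order $p$ times its coordinatewise counterpart when the coordinates move at different times.

(ii) Inequality (2.1) does not assume that $\widehat\Sigma$ is likely to be near $\Sigma$. It can therefore be summed over several candidate matrices.

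(iii) Path statistics such as CUSUM maxima are covered by applying the theorem to the vector of all partial sums. The covariance condition then concerns all partial sums of $X_tX_t^\top$.

The construction is easiest to describe for a continuous martingale $M$ with quadratic variation $Q$. If $\Sigma-Q_s$ were always PSD, smoothing a test function by $\mathcal N(0,\Sigma-Q_s)$ and evaluating it at $M_s$ would give a martingale. On the event in (2.1) we know only that $\Sigma-Q_s=\Gamma+D$, with $\Gamma$ PSD and $D$ entrywise small. We smooth by $\mathcal N(0,\Gamma)$ and treat $D$ through the first $K$ terms of the formal heat series. The full series may diverge. For test functions that vary on the scale $\sqrt{K\Delta}$, however, the truncation is nonnegative, and up to $O(2^{-K})$ it solves the heat equation and does not depend on the decomposition. We change the decomposition $O(p/\Delta)$ times, so $K$ of order $\ell$ suffices.

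The next result shows what cannot be improved.

**Proposition 1.** *The following examples exist in the setting of Theorem 1(b).*

*(a) For every $\Delta\in(0,1)$, an example with $p=1$, $\Sigma=1$, $|\widehat\Sigma-1|\le\Delta$ and $\mathbb P(S=0)\ge2\sqrt\Delta/\pi$.*

*(b) As $p\to\infty$, examples with $\|\widehat\Sigma-\Sigma\|_{\max}=1/\log p$ in which $\max_jZ^{(j)}\sim\mathcal N(0,1)$ but $\max_jS^{(j)}$ converges in law to $\mathcal N(\sqrt2,1)$.*

*(c) As $p\to\infty$, examples with $\Sigma=I_p$ and $\|\widehat\Sigma-\Sigma\|_{\max}=O(\sqrt{\log p/p})$ in which every coupling has $\mathbb P(\|S-Z\|_\infty\ge1/2)\to1$.*

Part (a) is a familiar scalar phenomenon (see Mourrat, 2013), and shows that the exponent of $\Delta$ is optimal. Part (b) shows that some logarithmic factor is needed. Part (c) shows that Theorem 1 cannot be derived from a Yurinskii-type coupling of the whole vector.

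### 2.2. Feasible sup-t inference

Now let $(X_{n,t})_{1\le t\le k_n}$ be a $p_n$-dimensional martingale difference array for a filtration $(\mathcal F_{n,t})_{0\le t\le k_n}$. Define $S_n$, $\widehat\Sigma_n$ and $X_n^*$ as above, and let $L_n=\log(ep_n)$.

**Assumption 1.** There is an $\mathcal F_{n,0}$-measurable PSD matrix $\Sigma_n$ such that: (i) $\max_j\Sigma_n^{(j,j)}$ and $\max_j1/\Sigma_n^{(j,j)}$ are $O_P(1)$; (ii) $\|\widehat\Sigma_n-\Sigma_n\|_{\max}=o_P(L_n^{-4})$; (iii) $\mathbb EX_n^*=o(L_n^{-9/2})$.

**Algorithm 1** (*Sup-t critical value*).

Step 1. Compute $\widehat T_n=\max_j|S_n^{(j)}|/(\widehat\Sigma_n^{(j,j)})^{1/2}$.

Step 2. Given the data, let $\xi\sim\mathcal N(0,\widehat\Sigma_n)$. One may take $\xi=\sum_te_tX_{n,t}$ with independent standard normal $e_t$.

Step 3. Let $cv_{n,\alpha}$ be the conditional $1-\alpha$ quantile of $\max_j|\xi^{(j)}|/(\widehat\Sigma_n^{(j,j)})^{1/2}$. □

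**Theorem 2.** *Under Assumption 1:*

*(a) $\sup_R|\mathbb P(S_n\in R\mid\mathcal F_{n,0})-\Phi_{\Sigma_n}(R)|\to0$ in probability, where $R$ ranges over rectangles;*

*(b) $\mathbb P(\widehat T_n\le cv_{n,\alpha})\to1-\alpha$ for every $\alpha\in(0,1)$.*

*For square-integrable arrays, Assumption 1(ii) may be replaced by the requirement that, for every $\theta>0$,*

$$\Big\|\sum_tV_{n,t}-\Sigma_n\Big\|_{\max}+\max_j\sum_t\mathbb E\Big[(X_{n,t}^{(j)})^2\,1\{|X_{n,t}^{(j)}|>\theta L_n^{-9/2}\}\,\Big|\,\mathcal F_{n,t-1}\Big]=o_P(L_n^{-4}), \tag{2.2}$$

*where $V_{n,t}=\mathbb E[X_{n,t}X_{n,t}^\top\mid\mathcal F_{n,t-1}]$.*

**Comment.** Consider a conditional moment restriction $\mathbb E[g_t\mid\mathcal F_{t-1}]=0$ at a given parameter value. For any predictable instruments $w_t^{(j)}$, take $X_{n,t}^{(j)}=n^{-1/2}w_t^{(j)}g_t$. Under Assumption 1, rejecting when $\widehat T_n>cv_{n,\alpha}$ has asymptotic size $\alpha$. The instruments may depend on the entire past and may outnumber the observations.

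### 2.3. Uniform inference for many series regressions

Consider the system

$$Y_t^{(i)}=h_i(X_t)+u_t^{(i)},\qquad 1\le i\le J_n,\quad 1\le t\le n,$$

where the regressor $X_t\in\mathcal X$ is $\mathcal F_{t-1}$-measurable, $u_t$ is $\mathcal F_t$-measurable, and $\mathbb E[u_t\mid\mathcal F_{t-1}]=0$. Let $P(x)$ collect $m_n$ basis functions, and write $P_t=P(X_t)$. Let $\hat h_i$ be the least-squares series estimators and $\hat u_t$ the vector of residuals. Define

$$\widehat Q_n=\frac1n\sum_tP_tP_t^\top,\qquad \widetilde A_n=\frac1n\sum_t(u_tu_t^\top)\otimes(P_tP_t^\top).$$

Let $\widehat A_n$ be $\widetilde A_n$ with $\hat u_t$ in place of $u_t$, and denote its diagonal blocks by $\widehat A_{n,i}$. The standard errors are given by $\hat\sigma_i^2(x)=P(x)^\top\widehat Q_n^{-1}\widehat A_{n,i}\widehat Q_n^{-1}P(x)$.

**Assumption 2.** For a constant $c\ge1$:

(i) $J_n\le n^c$, and $c^{-1}\le\|P(x)\|/\sqrt{m_n}\le c$ on $\mathcal X$. For each $j$, at most $c$ indices $k$ have $P^{(j)}P^{(k)}\not\equiv0$.

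(ii) There are nonrandom PSD matrices $Q_n$ and $A_n$ with
$$\|\widehat Q_n-Q_n\|_\infty+\|\widetilde A_n-A_n\|_{\max}=o_P(\log^{-4}n).$$
The eigenvalues of $Q_n$ and of the diagonal blocks of $A_n$ lie in $[c^{-1},c]$, and $\|Q_n^{-1}\|_\infty\le c$.

(iii) $\sqrt{m_n/n}\,\big(1+\mathbb E\max_t\|u_t\|_\infty\big)=o(\log^{-9/2}n)$.

(iv) For some vectors $b_i^*$, $\ \bar r_n=\max_i\sup_x|h_i(x)-P(x)^\top b_i^*|=o\big(\sqrt{m_n/(n\log n)}\big)$.

Condition (i) describes local bases, such as normalized B-splines and piecewise polynomials on regular partitions. Condition (ii) is the only restriction on the dynamics beyond the martingale difference property, and it concerns full-sample averages alone. Condition (iii) holds for uniformly sub-exponential errors when $m_n=o(n/\log^{11}n)$. Condition (iv) is undersmoothing.

Given the data, let $\xi=(\xi_1^\top,\dots,\xi_{J_n}^\top)^\top\sim\mathcal N(0,\widehat A_n)$. Let $cv_{n,\alpha}$ be the conditional $1-\alpha$ quantile of $\sup_{i,x}|P(x)^\top\widehat Q_n^{-1}\xi_i|/\hat\sigma_i(x)$.

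**Theorem 3.** *Under Assumption 2, for every $\alpha\in(0,1)$,*

$$\mathbb P\Big(|\hat h_i(x)-h_i(x)|\le n^{-1/2}cv_{n,\alpha}\,\hat\sigma_i(x)\ \text{ for all }i\le J_n,\ x\in\mathcal X\Big)\to1-\alpha .$$

## 3. Extensions

Both extensions modify the array slightly so that Theorem 2 applies. Section 3.1 allows serial correlation. Section 3.2 allows a limiting covariance that is revealed over the sample period.

### 3.1. Mixingales

Let $(X_{n,t})$ be an $L^q$-mixingale array with $q\ge1$. That is, for all $j$, $t$ and $k\ge0$,

$$\big\|\mathbb E[X_{n,t}^{(j)}\mid\mathcal F_{n,t-k}]\big\|_{L^q}\le c_n\psi_k,\qquad \big\|X_{n,t}^{(j)}-\mathbb E[X_{n,t}^{(j)}\mid\mathcal F_{n,t+k}]\big\|_{L^q}\le c_n\psi_{k+1}, \tag{3.1}$$

where $\sum_k\psi_k<\infty$. Divide the sample into $K_n$ consecutive blocks, with sums $\bar X_{n,1},\dots,\bar X_{n,K_n}$.

**Theorem 4.** *Suppose that $K_np_n^{1/q}c_n=o(L_n^{-9/2})$, and that Assumption 1 holds with $\widehat\Sigma_n=\sum_b\bar X_{n,b}\bar X_{n,b}^\top$ and $X_n^*=\max_b\|\bar X_{n,b}\|_\infty$. Then conclusions (a) and (b) of Theorem 2 hold, with this $\widehat\Sigma_n$ used in Algorithm 1.*

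**Comment.** Theorem 4 of Li and Liao (2020) places a spectral condition on an unobserved approximating martingale. Here the covariance condition is entrywise consistency of the estimator that the procedure uses.

### 3.2. Non-ergodic martingales

In high-frequency problems, volatility is driven by the same noise as the statistic, and the limiting covariance is random. In fixed dimension, mixed normality follows from asymptotic orthogonality between the statistic and the noise (Jacod and Shiryaev, 2003, Theorem IX.7.28). We give a counterpart in growing dimension.

Let $(X_{n,t})_{t\le n}$ be a martingale difference array. Let $\epsilon_{n,t}$ be $\mathcal F_{n,t}$-measurable standard normal vectors, each independent of $\mathcal F_{n,t-1}$. Their dimension is arbitrary and may depend on $n$. Divide $\{1,\dots,n\}$ into $K_n$ consecutive blocks. Let $\mathcal G_n$ be generated by $\mathcal F_{n,0}$ and the block sums of the $\epsilon_{n,t}$. Put $s_n=2\vee\log(np_n)$ and $\delta_n=\max_{t,j}\|X_{n,t}^{(j)}\|_{L^{s_n}}$.

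**Assumption 3.** (i) $\mathbb E[X_{n,t}\epsilon_{n,t}^\top\mid\mathcal F_{n,t-1}]=0$; (ii) conditions (i) and (ii) of Assumption 1 hold for some $\mathcal G_n$-measurable PSD matrix $\Sigma_n$; (iii) $K_n\delta_ns_n^7\to0$.

**Theorem 5.** *Under Assumption 3,*

$$\sup_R|\mathbb P(S_n\in R\mid\mathcal G_n)-\Phi_{\Sigma_n}(R)|\to0\quad\text{in probability},$$

*and Algorithm 1 satisfies $\mathbb P(\widehat T_n\le cv_{n,\alpha})\to1-\alpha$ for every $\alpha\in(0,1)$.*

**Comments.** (i) The blocks enter only the assumptions, and the user need not choose them. The matrix $\Sigma_n$ may be any measurable function of the block sums.

(ii) As an example, let $U$ solve a stochastic differential equation on $[0,1]$ with Lipschitz coefficients and a fixed starting point. Let $\epsilon_{n,t}$ be the standardized increments of its driving Brownian motion, and take

$$X_{n,t}^{(j)}=n^{-1/2}g_j(U_{(t-1)/n})\,\varphi_j(\epsilon_{n,t}),\qquad j\le p_n\le n^c .$$

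Suppose that the $g_j$ are uniformly Lipschitz and bounded above and away from zero. Suppose also that the $\varphi_j$ are even, have mean zero and variance one, and are dominated by a common polynomial. Standardized realized variance and power variation errors have this form to first order.

Evenness gives Assumption 3(i). With $K_n=\lfloor n^{1/4}\rfloor$ nearly equal blocks, condition (iii) holds. Define $\Sigma_n$ by substituting the piecewise constant Euler scheme on the coarse grid for $U$ in $\sum_tV_{n,t}$. The Euler error contributes $O_P(K_n^{-1/2})$ uniformly over entries. Burkholder's inequality in $L^{s_n}$ bounds $\|\widehat\Sigma_n-\sum_tV_{n,t}\|_{\max}$ by $n^{-1/2}$ times a power of $\log n$. Hence condition (ii) holds.

## 4. Conclusion

For maxima and related statistics, the hypotheses of the scalar martingale central limit theorem remain sufficient in high dimension once they hold entrywise at logarithmic rates. Spectral convergence and restrictions on the timing of volatility are not needed.

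Three questions remain open. For the entrywise error, the rate $o(\log^{-4}p)$ is sufficient and $\log^{-1}p$ is not, and we have not found the exact threshold. We have not combined the optimal dependence on $\Delta$ with the optimal dependence on the size of the increments. Finally, Theorem 5 answers the non-ergodic question only under Assumption 3, which does not cover every Itô semimartingale volatility.

## Appendix A. Proofs

Write $|\nabla^rf(x)|_1=\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}f(x)|$. We use Nazarov's inequality in the following form (Chernozhukov et al., 2017). If $G\in\mathbb R^k$ is centered Gaussian with variances at least $\underline\sigma^2$, then for all $y\in\mathbb R^k$ and $a>0$,

$$\mathbb P(G\le y+a\mathbf 1)-\mathbb P(G\le y)\le a\,\underline\sigma^{-1}\big(\sqrt{2\log k}+2\big). \tag{A.1}$$

### A.1. Smoothing

**Lemma A1.** *Let $T\in\mathcal T(d,N)$, let $B$ be a Borel set, and let $\beta>0$ and $\theta\in(0,1)$. Put $\varrho_0=8\beta^{-1}\big(d^2\log N+\log(2/\theta)\big)$. There is a smooth $f:\mathbb R^p\to[0,1]$ such that $f\ge1-\theta$ on $\{T\in B\}$, $f\le\theta$ on $\{T\notin B^{\varrho_0}\}$, and*

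$$|\nabla^rf|_1\le r!\,\beta^r\min(f,1-f),\qquad r\ge1. \tag{A.2}$$

*Proof.* For a smooth function $G$ and a point $x$, define the formal series

$$[G](z)=\sum_{r\ge1}|\nabla^rG(x)|_1\,z^r/r!.$$

It is obtained from the Taylor series at $x$ by dropping the constant, taking absolute values of the coefficients, and setting all variables equal to $z$. Write $\ll$ for coefficientwise domination, required at every $x$. Substitution of Taylor series shows that if $[G]\ll\phi$ and $[G_i]\ll\psi$ for all $i$, then $[G(G_1,\dots,G_k)]\ll\phi\circ\psi$. The series $\phi_a(z)=z/(1-az)$ satisfy $\phi_a\circ\phi_b=\phi_{a+b}$.

Let $b=\beta/(4d)$ and $F(y)=b^{-1}\log\sum_ie^{by_i}$. With $\pi_i=e^{by_i}/\sum_ke^{by_k}$,

$$F(y+v)-F(y)=b^{-1}\log\Big(1+b\sum_i\pi_i\frac{e^{bv_i}-1}{b}\Big).$$

The absolute Taylor coefficients of $(e^{bz}-1)/b$ and of $b^{-1}\log(1+bz)$ are dominated by those of $\phi_b$. Hence $[F]\ll\phi_{2b}$. Every signed average is dominated by $\phi_0$.

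Replace each maximum in $T$ by $F$, and call the result $\widetilde T$. By induction on $d$, $[\widetilde T]\ll\phi_{2bd}=\phi_{\beta/2}$. Each operation is 1-Lipschitz for the maximum norm, and $F$ differs from the maximum by at most $b^{-1}\log N$. Therefore $|\widetilde T-T|\le e_1$, where $e_1=4d^2\beta^{-1}\log N$.

Let $\kappa(s)=(\beta/4\pi)\operatorname{sech}(\beta s/4)$, which is a probability density. We have

$$\frac{\operatorname{sech}(s+v)}{\operatorname{sech}s}=\frac1{1+(\cosh v-1)+\tanh s\,\sinh v}.$$

The absolute Taylor coefficients of the right side are dominated by those of $1/(1-\phi_1(v))=1+\phi_2(v)$. Thus $|\kappa^{(r)}|\le r!(\beta/2)^r\kappa$. With $e_2=4\beta^{-1}\log(2/\theta)$, the mass of $\kappa$ outside $[-e_2,e_2]$ is at most $(4/\pi)e^{-\beta e_2/4}\le\theta$.

Let $g$ be the convolution of $\kappa$ with the indicator of $B^{e_1+e_2}$, and set $f=g\circ\widetilde T$. Since $\varrho_0=2e_1+2e_2$, the stated bounds on $f$ hold. The function $1-g$ is the convolution of $\kappa$ with the complementary indicator, so $|g^{(r)}|\le r!(\beta/2)^r\min(g,1-g)$ for $r\ge1$. At each point, composition gives $[f]\ll\min(f,1-f)\,(\beta/2)\,\phi_\beta$. This implies (A.2). □

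### A.2. The heat equation with an indefinite covariance

Fix $\Delta>0$ and an integer $K\ge2$. Set $\beta=(9K\Delta)^{-1/2}$, and take $f$ from Lemma A1. For a symmetric matrix $H$ and a PSD matrix $\Gamma$, define

$$\mathcal L_H=\tfrac12\sum_{j,k}H^{(j,k)}\partial_j\partial_k,\qquad \mathcal H_\Gamma g(x)=\mathbb E\,g(x+\Gamma^{1/2}\xi),\quad\xi\sim\mathcal N(0,I_p).$$

These operators commute on functions with bounded derivatives. For symmetric $D$, let

$$u(x;\Gamma,D)=\sum_{k=0}^{K-1}\frac1{k!}\,\mathcal L_D^k\,\mathcal H_\Gamma f(x).$$

Denote by $\partial_Du[H]$ the derivative of $u$ with respect to $D$ in the direction $H$.

**Lemma A2.** *Let $\Gamma$ be PSD and $\|D\|_{\max}\le3\Delta$.*

*(a) $u(x;\Gamma,D)\ge0$, and $u(x;0,D)\ge1-\frac32(1-f(x))$.*

*(b) For every symmetric $H$, $\ |\mathcal L_Hu-\partial_Du[H]|\le2^{-K}\|H\|_{\max}/(3\Delta)$.*

*(c) If $\Gamma'$ is PSD, $\|D'\|_{\max}\le3\Delta$ and $\Gamma+D=\Gamma'+D'$, then $|u(x;\Gamma,D)-u(x;\Gamma',D')|\le2^{1-K}$.*

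*Proof.* Let $1\le k\le K$, and let $H_1,\dots,H_k$ have entries bounded by $3\Delta$. By (A.2) and $(2k)!/k!\le(2k)^k$,

$$\frac{|\mathcal L_{H_1}\cdots\mathcal L_{H_k}f|}{k!}\le\frac{(2k)!}{k!}\Big(\frac{3\Delta\beta^2}{2}\Big)^k\min(f,1-f)\le3^{-k}\min(f,1-f). \tag{A.3}$$

Summing over $k$ gives $|u(\cdot\,;0,D)-f|\le\frac12\min(f,1-f)$. Since $u(\cdot\,;\Gamma,D)=\mathcal H_\Gamma u(\cdot\,;0,D)$, part (a) follows.

Because the operators commute, the difference in (b) telescopes:

$$\mathcal L_Hu-\partial_Du[H]=\frac1{(K-1)!}\,\mathcal H_\Gamma\,\mathcal L_H\mathcal L_D^{K-1}f .$$

By (A.3), this is at most $K3^{-K}\|H\|_{\max}/(3\Delta)$ in absolute value. Part (b) follows from $K3^{-K}\le2^{-K}$.

For (c), let $H=\Gamma'-\Gamma=D-D'$, so that $\|H\|_{\max}\le6\Delta$. For $s\in[0,1]$, the matrix $\Gamma+sH$ is PSD and $\|D-sH\|_{\max}\le3\Delta$. Gaussian interpolation gives $\frac d{ds}\mathcal H_{\Gamma+sH}=\mathcal L_H\mathcal H_{\Gamma+sH}$ on $(0,1)$. Hence

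$$\frac d{ds}\,u(x;\Gamma+sH,D-sH)=\mathcal L_Hu-\partial_Du[H].$$

Integrate over $s$ and apply (b). □

### A.3. Proof of Theorem 1

Part (b) of the theorem is contained in the following lemma.

**Lemma A3.** *Let $(M_s)_{0\le s\le n}$ be a continuous local martingale in $\mathbb R^p$ with $M_0=0$ and quadratic variation $Q$. Let $\Delta>0$ and $\eta\in(0,1]$, and put*

$$K=\Big\lceil\log_2\frac{26p}{(\Delta\wedge1)\eta}\Big\rceil,\qquad \varrho_0=24\sqrt{K\Delta}\,\Big(d^2\log N+\log\frac{10}\eta\Big).$$

*Then*

$$\mathbb P\big(T(M_n)\in B,\ \|Q_n-\Sigma\|_{\max}\le\Delta\big)\le\mathbb P(T(Z)\in B^{\varrho_0})+\eta .$$

*Proof.* Take $f$ and $u$ as in Section A.2, with $\theta=\eta/5$. Let $R_s=\Sigma-Q_s$ and $G=\{\|R_n\|_{\max}\le\Delta\}$.

*Step 1: blocks.* Let $I=\lfloor p(1+\Delta)/\Delta\rfloor+1$, and define

$$\tau_i=\inf\{s:\operatorname{tr}Q_s\ge i\Delta\}\wedge n,\qquad 0\le i\le I .$$

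Increments of $Q$ are PSD. Therefore, for $\tau_i\le s\le\tau_{i+1}$,

$$\|Q_s-Q_{\tau_i}\|_{\max}\le\operatorname{tr}(Q_s-Q_{\tau_i})\le\Delta. \tag{A.4}$$

On $G$ we have $\operatorname{tr}Q_n\le p(1+\Delta)<I\Delta$, so $\tau_I=n$.

Call a symmetric matrix $R$ *admissible* if $\|R-\Gamma\|_{\max}<2\Delta$ for some PSD $\Gamma$. Fix a dense sequence in the PSD cone. For admissible $R$, let $\gamma(R)$ be the first member of that sequence with this property. The map $\gamma$ is measurable.

Let $E_i$ be the event that $R_{\tau_0},\dots,R_{\tau_i}$ are all admissible. The event $E_0$ is certain. Moreover $G\subseteq E_I$, because $R_s=(Q_n-Q_s)+R_n$ and $Q_n-Q_s$ is PSD. On $E_i$, set $\Gamma_i=\gamma(R_{\tau_i})$. Define

$$U_i=1_{E_i}\,u\big(M_{\tau_i};\Gamma_i,R_{\tau_i}-\Gamma_i\big).$$

By Lemma A2(a), $U_i\ge0$.

*Step 2: one block.* On $E_i$, let $D_s=R_s-\Gamma_i$ for $s\in[\tau_i,\tau_{i+1}]$. By (A.4), $\|D_s\|_{\max}\le3\Delta$. Write $dQ_s=q_s\,d\operatorname{tr}Q_s$, where $q_s$ is PSD with trace one, so that $\|q_s\|_{\max}\le1$.

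The matrix $\Gamma_i$ is known at time $\tau_i$ and takes countably many values. We may therefore apply Itô's formula with $\Gamma_i$ held fixed:

$$du(M_s;\Gamma_i,D_s)=\nabla u^\top dM_s+\big(\mathcal L_{q_s}u-\partial_Du[q_s]\big)\,d\operatorname{tr}Q_s .$$

The stochastic integral over the block has conditional mean zero, since $\nabla u$ and the increment of $\operatorname{tr}Q$ are bounded. By Lemma A2(b) and (A.4), the second term integrates to at most $2^{-K}$. Hence

$$\mathbb E\big[1_{E_i}\,u(M_{\tau_{i+1}};\Gamma_i,D_{\tau_{i+1}})\big]\le\mathbb EU_i+2^{-K}.$$

The integrand is nonnegative, so replacing $E_i$ by its subset $E_{i+1}$ cannot increase the left side. On $E_{i+1}$, passing from $\Gamma_i$ to $\Gamma_{i+1}$ in the decomposition of $R_{\tau_{i+1}}$ costs at most $2^{1-K}$, by Lemma A2(c). Thus

$$\mathbb EU_{i+1}\le\mathbb EU_i+3\cdot2^{-K}. \tag{A.5}$$

*Step 3: the endpoints.* At time zero, compare with the decomposition $R_0=\Sigma+0$. Lemma A2(c) gives

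$$U_0\le\mathbb Ef(Z)+2^{1-K}\le\mathbb P(T(Z)\in B^{\varrho_0})+\theta+2^{1-K}.$$

On $G\cap\{T(M_n)\in B\}$, compare with the decomposition $R_n=0+R_n$. Lemma A2(a) and (c) give

$$U_I\ge u(M_n;0,R_n)-2^{1-K}\ge1-\tfrac32\theta-2^{1-K}.$$

Combining these bounds with (A.5) and $U_I\ge0$,

$$\mathbb P\big(G\cap\{T(M_n)\in B\}\big)\le\mathbb P(T(Z)\in B^{\varrho_0})+\tfrac52\theta+(3I+4)2^{-K}.$$

Finally, $3I+4\le13p/(\Delta\wedge1)$, so each of the last two terms is at most $\eta/2$. □

*Proof of Theorem 1(a).* Only the joint law of $(X_1,\dots,X_n)$ matters. Let $W$ be a scalar Brownian motion on $[0,n]$ with augmented filtration $(\mathcal B_s)$. Every probability kernel into $\mathbb R^p$ can be realized as a measurable function of its argument and an independent normal variable. We may therefore take $X_t=\Psi_t(X_1,\dots,X_{t-1},W_t-W_{t-1})$ for suitable measurable maps $\Psi_t$. Then $\mathbb E[X_t\mid\mathcal B_{t-1}]=0$.

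The martingale $M_s=\mathbb E[S\mid\mathcal B_s]$ has a continuous version, because the filtration is Brownian. It satisfies $M_0=0$ and $M_t-M_{t-1}=X_t$. Let $Q$ be its quadratic variation. For $s\in(t-1,t]$, put

$$Y_s=M_s-M_{t-1}=\mathbb E[X_t\mid\mathcal B_s].$$

With $\delta=\Delta/\sqrt\ell$, we have $\|Y_s\|_\infty\le\delta+\mathbb E[(X^*-\delta)_+\mid\mathcal B_s]$. By Doob's maximal inequality, the event $\Omega_1=\{\sup_s\|Y_s\|_\infty\le2\delta\}$ has probability at least $1-\Lambda$.

Itô's product formula on each unit interval gives

$$\widehat\Sigma^{(j,k)}-Q_n^{(j,k)}=H_n^{jk},\qquad H_s^{jk}=\int_0^s\big(Y^{(j)}dM^{(k)}+Y^{(k)}dM^{(j)}\big).$$

Let $\bar Q=\max_jQ_n^{(j,j)}$. On $\Omega_1$, $\langle H^{jk}\rangle_n\le16\delta^2\bar Q$. For $\lambda>0$, the exponential supermartingale yields

$$\mathbb P\Big(|H_n^{jk}|>\tfrac\lambda2\langle H^{jk}\rangle_n+2\ell/\lambda\Big)\le2e^{-2\ell}.$$

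Take $\lambda=\ell/(16\Delta)$ and note that $2p^2e^{-2\ell}\le\eta/2$. Outside an event of probability at most $\Lambda+\eta/2$,

$$\|\widehat\Sigma-Q_n\|_{\max}\le\tfrac12\Delta\bar Q+32\Delta .$$

If in addition $\|\widehat\Sigma-\Sigma\|_{\max}\le\Delta\le1$, then $\bar Q\le2+\bar Q/2+32$. Hence $\bar Q\le68$ and $\|Q_n-\Sigma\|_{\max}\le67\Delta$. Apply Lemma A3 with $67\Delta$ and $\eta/2$. The resulting $K$ is at most an absolute multiple of $\ell$, which proves (2.1). □

### A.4. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Theorem 1 gives $\mathbb P(T(S)\in B)\le\mathbb P(T(Z)\in B^\varrho)+\varepsilon$ for all Borel sets $B$. Strassen's theorem (Dudley, 2002, Section 11.6) states that this family of inequalities implies a coupling within $\varrho$ outside probability $\varepsilon$. This is (a).

For (b), write $R=\prod_j[a_j,b_j]=\{T\le0\}$, where

$$T(s)=\max_j\max\{s^{(j)}-b_j,\ a_j-s^{(j)}\}$$

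and infinite endpoints are omitted. Then $T\in\mathcal T(1,2p)$, and $\varrho$ is at most an absolute multiple of $\ell^{3/2}\sqrt\Delta$. By (a), the difference of probabilities is at most $\varepsilon+\mathbb P(|T(Z)|\le\varrho)$. Apply (A.1) to $(Z,-Z)$. □

*Proof of Proposition 1.* (a) Stop a Brownian motion at its first zero after time $1-\Delta$, or at time one if that comes first. The terminal quadratic variation lies in $[1-\Delta,1]$. By the arcsine law, the terminal value is zero with probability $(2/\pi)\arcsin\sqrt\Delta$.

(b) Take $\Sigma=\mathbf 1\mathbf 1^\top$ and $M^{(j)}=W^{(0)}+(\log p)^{-1/2}W^{(j)}$ on $[0,1]$, with independent Brownian motions. Then use $\max_jW_1^{(j)}/\sqrt{\log p}\to\sqrt2$ in probability.

(c) Let $k=\lfloor p/2\rfloor$. By Hoeffding's inequality and a union bound, there is a $p\times k$ matrix $V$ with entries $\pm k^{-1/2}$ such that $\|VV^\top-I_p\|_{\max}\le2\sqrt{\log p/k}$. Take $M=VW$ on $[0,1]$, with $W$ a $k$-dimensional Brownian motion. Let $\Pi$ be the projection onto the orthogonal complement of the range of $V$. Under any coupling, $p\|S-Z\|_\infty^2\ge\|\Pi Z\|^2$. The right side is chi-squared with at least $p/2$ degrees of freedom. □

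### A.5. Proof of Theorem 2

*Part (a).* Fix $c,\theta\in(0,1)$. Work on the $\mathcal F_{n,0}$-measurable event that the diagonal of $\Sigma_n$ lies in $[c,1/c]$. Almost surely, the regular conditional law of the array given $\mathcal F_{n,0}$ is the law of integrable martingale differences. Apply Corollary 1(b) under this law to $\sqrt c\,X_{n,t}$ and $c\Sigma_n$, with $\eta=\theta$ and $\Delta=\theta L_n^{-4}$.

Here $\ell\le L_n(5+2\log(1/\theta))$, so $\ell^2\sqrt\Delta\le\sqrt\theta\,(5+2\log(1/\theta))^2$. The expectation of the conditional value of $\varepsilon$ is at most

$$\theta+\sqrt\ell\,\mathbb EX_n^*/\Delta+\mathbb P(\|\widehat\Sigma_n-\Sigma_n\|_{\max}>\Delta)=\theta+o(1).$$

Let $n\to\infty$, then $\theta\to0$, and finally $c\to0$.

*Part (b).* Let $\Omega_n$ be the correlation matrix of $\Sigma_n$, and let $F_n$ be the distribution function of $\|G\|_\infty$ for $G\sim\mathcal N(0,\Omega_n)$. Put $T_n^0=\max_j|S_n^{(j)}|/(\Sigma_n^{(j,j)})^{1/2}$. We record two facts.

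First, $F_n$ is Lipschitz with constant $O(\sqrt{L_n})$, by (A.1). Second, replacing $\Omega_n$ by a PSD matrix $\Omega_n'$ with $\|\Omega_n'-\Omega_n\|_{\max}=o_P(L_n^{-4})$ changes $F_n$ uniformly by $o_P(1)$. To see this, fix both matrices and apply Corollary 1(b) to a Brownian motion with covariance $\Omega_n'$, with $\Delta$ and $\eta$ as in part (a).

**Lemma A4.** *Under Assumption 1, suppose that $\widehat T=T_n^0+o_P(L_n^{-1/2})$. Let $cv$ be the $1-\alpha$ quantile of a random distribution function $\widehat F$ with $\sup|\widehat F-F_n|=o_P(1)$. Then $\mathbb P(\widehat T\le cv)\to1-\alpha$.*

*Proof.* By part (a) and the continuity of $F_n$, the variable $F_n(T_n^0)$ converges in law to the uniform distribution on $[0,1]$. By the Lipschitz bound, so does $F_n(\widehat T)$. Also $F_n(cv)=1-\alpha+o_P(1)$. The event $\{\widehat T\le cv\}$ contains $\{F_n(\widehat T)<F_n(cv)\}$ and is contained in $\{F_n(\widehat T)\le F_n(cv)\}$. □

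Part (a) gives $T_n^0=O_P(\sqrt{L_n})$, and hence $\widehat T_n-T_n^0=o_P(L_n^{-7/2})$. The correlation matrix of $\widehat\Sigma_n$ is entrywise within $o_P(L_n^{-4})$ of $\Omega_n$. Lemma A4 proves (b).

*Condition (2.2).* We show that (2.2) and Assumption 1(i), (iii) imply Assumption 1(ii). Fix $\theta\le1$ and let $\delta=\theta L_n^{-9/2}$. Put $\check X_t^{(j)}=X_{n,t}^{(j)}1\{|X_{n,t}^{(j)}|\le\delta\}$. With probability tending to one, $\check X_t=X_{n,t}$ for all $t$.

The centered products $\check X_t^{(j)}\check X_t^{(k)}-\mathbb E[\check X_t^{(j)}\check X_t^{(k)}\mid\mathcal F_{n,t-1}]$ are bounded by $2\delta^2$. Their total conditional variance is at most $\delta^2\max_j\sum_tV_{n,t}^{(j,j)}=\delta^2O_P(1)$. Freedman's (1975) inequality states that, for increments bounded by $a$, the probability of a deviation of size $y$ with total conditional variance at most $v$ is at most $2\exp\{-y^2/(2v+2ay)\}$. A union bound shows that the largest centered sum is $O_P(\delta\sqrt{L_n})=\theta\,O_P(L_n^{-4})$, with an $O_P$ bound that does not depend on $\theta$.

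Finally, $|ab|\,1\{|a|\vee|b|>\delta\}\le a^21\{|a|>\delta\}+b^21\{|b|>\delta\}$. By (2.2), the summed conditional means are therefore within $o_P(L_n^{-4})$ of $\Sigma_n$. Let $\theta\to0$. □

### A.6. Proof of Theorem 3

Write $m=m_n$ and $\omega_n=\log^{-4}n$. Constants depend only on $c$. The score $S_n=n^{-1/2}\sum_tu_t\otimes P_t$ has realized covariance $\widetilde A_n$ and dimension at most $n^{c+1}$ for large $n$. It satisfies Assumption 1, so $\|S_n\|_\infty=O_P(\sqrt{\log n})$. A Neumann series gives $\|\widehat Q_n^{-1}-Q_n^{-1}\|_\infty=o_P(\omega_n)$.

Each $P(x)$ has at most $c$ nonzero entries, so $\|P(x)\|_1=O(\sqrt m)$. Write $k\sim j$ when $P^{(j)}P^{(k)}\not\equiv0$. Assumption 2(i) gives

$$|P^{(j)}(x)|\le c\,m^{-1/2}\sum_{k\sim j}P^{(k)}(x)^2 .$$

Hence $\max_jn^{-1}\sum_t|P_t^{(j)}|=O_P(m^{-1/2})$. Denoting the blocks of $S_n$ by $S_{n,i}$, we obtain, uniformly in $i$ and $x$,

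$$\sqrt n\,\big(\hat h_i(x)-h_i(x)\big)=P(x)^\top\widehat Q_n^{-1}S_{n,i}+O_P(\sqrt n\,\bar r_n). \tag{A.6}$$

In particular, $e_n=\sup_{i,x}|\hat h_i(x)-h_i(x)|=O_P(\sqrt{m\log n/n})=o_P(\omega_n)$. By the Cauchy–Schwarz inequality,

$$\|\widehat A_n-\widetilde A_n\|_{\max}\le2e_n\big(\|\widetilde A_n\|_{\max}\|\widehat Q_n\|_{\max}\big)^{1/2}+e_n^2\|\widehat Q_n\|_{\max}=o_P(\omega_n).$$

Define $\sigma_i(x)$ from $Q_n$ and $A_n$ as $\hat\sigma_i(x)$ is defined from their estimators. Then $\sigma_i^2(x)$ is of exact order $m$, uniformly. For $w=(i,x)$, let $a_w$ have $i$th block $Q_n^{-1}P(x)/\sigma_i(x)$ and zeros elsewhere. Let $\hat a_w$ be its estimated version. The bounds above give

$$a_w^\top A_na_w=1,\qquad \sup_w\|a_w\|_1=O(1),\qquad \sup_w\|\hat a_w-a_w\|_1=o_P(\omega_n).$$

The vectors $P(x)/\sigma_i(x)$ are bounded and have at most $c$ nonzero entries. The set $\{a_w\}$ therefore has an $n^{-1}$-net for $\|\cdot\|_1$, indexed by a set $\mathcal W$ of polynomial size. The martingale $(a_w^\top S_n)_{w\in\mathcal W}$ satisfies Assumption 1, with $L_n=O(\log n)$ and limiting covariance $(a_w^\top A_na_{w'})$.

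By (A.6) and Assumption 2(iv), the sup-t statistic equals $\max_{w\in\mathcal W}|a_w^\top S_n|+o_P(\log^{-1/2}n)$. The simulated statistic $\sup_w|\hat a_w^\top\xi|$ differs from $\max_{w\in\mathcal W}|a_w^\top\xi|$ by at most $o_P(\omega_n)\|\xi\|_\infty$, and the conditional mean of $\|\xi\|_\infty$ is $O_P(\sqrt{\log n})$. The conditional covariance of $(a_w^\top\xi)_{w\in\mathcal W}$ is entrywise within $o_P(\omega_n)$ of $(a_w^\top A_na_{w'})$. The two facts preceding Lemma A4 verify its remaining hypothesis, and the theorem follows. □

### A.7. Proofs of Theorems 4 and 5

**Lemma A5.** *Let an array $X_{n,t}$ satisfy conditions (i)–(iii) of Assumption 1. Suppose that $X_{n,t}=\widetilde X_{n,t}+b_{n,t}$, where $\widetilde X_{n,t}$ is a martingale difference array for a filtration $(\widetilde{\mathcal F}_{n,t})$ and $\Sigma_n$ is $\widetilde{\mathcal F}_{n,0}$-measurable. If $\kappa_n=\max_j\sum_t|b_{n,t}^{(j)}|$ satisfies $\mathbb E\kappa_n=o(L_n^{-9/2})$, then conclusions (a) and (b) of Theorem 2 hold for $X_{n,t}$, with conditioning on $\widetilde{\mathcal F}_{n,0}$.*

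*Proof.* The sums of the two arrays differ by at most $\kappa_n$ in the maximum norm, and so do their largest increments. Their realized covariances differ entrywise by at most $\kappa_n(2X_n^*+\kappa_n)=o_P(L_n^{-4})$. Thus $\widetilde X_{n,t}$ satisfies Assumption 1. Conclusion (a) transfers to $X_{n,t}$ by (A.1), since $\kappa_n=o_P(L_n^{-1/2})$. Conclusion (b) follows from Lemma A4. □

*Proof of Theorem 4.* For the block $(t_{b-1},t_b]$, set

$$\widetilde X_{n,b}=\mathbb E[\bar X_{n,b}\mid\mathcal F_{n,t_b}]-\mathbb E[\bar X_{n,b}\mid\mathcal F_{n,t_{b-1}}].$$

These are martingale differences. By (3.1), $\|\bar X_{n,b}^{(j)}-\widetilde X_{n,b}^{(j)}\|_{L^q}\le2c_n\sum_k\psi_k$. Hence $\mathbb E\kappa_n\le2p_n^{1/q}K_nc_n\sum_k\psi_k$, and Lemma A5 applies. □

*Proof of Theorem 5.* Suppress the index $n$, and set $b_t=\mathbb E[X_t\mid\mathcal F_{t-1}\vee\mathcal G]$. Then $X_t-b_t$ is a martingale difference for the filtration $\mathcal F_t\vee\mathcal G$, whose initial $\sigma$-field is $\mathcal G$. It remains to bound $b_t$.

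Fix $t$ and $j$. Let $r\ge1$ be the number of dates from $t$ to the end of its block, including $t$. Put $\rho=r^{-1/2}$ and $\zeta=\rho\,(\epsilon_t+\dots+\epsilon_{t+r-1})$. The $\sigma$-field $\mathcal F_{t-1}\vee\mathcal G$ is generated by $\mathcal F_{t-1}$, by $\zeta$, and by the later block sums. Given it, $\epsilon_t\sim\mathcal N(\rho\zeta,(1-\rho^2)I)$.

Write $\mathbb E[X_t^{(j)}\mid\mathcal F_{t-1},\epsilon_t]=\varphi(\epsilon_t)$, where $\varphi$ is an $\mathcal F_{t-1}$-measurable random function. The variables $\epsilon_{t+1},\dots,\epsilon_n$ are independent of $\mathcal F_t$, so conditioning on them as well does not change this expectation. It follows that

$$b_t^{(j)}=\mathcal O_\rho\varphi(\zeta),\qquad \mathcal O_\rho\varphi(z)=\int\varphi\big(\rho z+\sqrt{1-\rho^2}\,y\big)\,\Phi_I(dy).$$

The martingale difference property and Assumption 3(i) show that, almost surely, $\varphi$ has no Hermite components of degree zero or one. In the next display, norms are taken under $\Phi_I$. Nelson's (1973) inequality states that $\|\mathcal O_{1/\sqrt{s-1}}\,g\|_{L^s}\le\|g\|_{L^2}$ for $s\ge2$. If $(s-1)\rho^2\le1$, it gives

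$$\|\mathcal O_\rho\varphi\|_{L^s}\le\|\mathcal O_{\rho\sqrt{s-1}}\,\varphi\|_{L^2}\le(s-1)\rho^2\|\varphi\|_{L^2}\le\frac sr\,\|\varphi\|_{L^s}.$$

If $(s-1)\rho^2>1$, the final bound holds because $\mathcal O_\rho$ is a contraction on $L^s$. Since $\zeta$ is standard normal and independent of $\mathcal F_{t-1}$, taking expectations of $s$th powers yields $\|b_t^{(j)}\|_{L^s}\le s\delta_n/r$ for $s=s_n$.

Sum over each block and then over blocks. Using $(np_n)^{1/s_n}\le e$,

$$\mathbb E\kappa_n\le e\,s_nK_n\delta_n(1+\log n),\qquad \mathbb EX_n^*\le e\,\delta_n .$$

Both are $o(L_n^{-9/2})$ by Assumption 3(iii), because $L_n\le2s_n$ and $1+\log n\le2s_n$. Lemma A5 completes the proof. □
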